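\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\let\phi\varphi

\title{Optimal Price Oracles:\\ Arbitrage Losses of Constant-Depth Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constant function market makers (CFMMs) work as price oracles because
arbitrageurs are paid, out of the reserves, to correct their prices. We
determine how small this payment can be. Our model has a pool of $n$ coins with
constant depth, Brownian market prices, and one myopic arbitrageur per block.
The error in the price implied by the reserves must stay in a given symmetric
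convex body $K$. As the block time $h$ tends to zero, the least loss per unit
time, over all market makers with any memory and any pricing rule, is asymptotic
to $V(K)\sqrt{h/(2\log(1/h))}$, where $V(K)$ is the value of a convex problem.
When the depth is proportional to the inverse covariance of the prices, $V(K)$
is determined, within a factor of $\pi$ in every dimension, by the principal
Dirichlet eigenvalue $\lambda$ of $K$. For these pools, and for $\lambda h\le1$,
we give a path deficient CFMM whose loss has the optimal order up to the square
root of a logarithm. Its fee is the support function of the Cheeger set of $K$.
For $n$ independent, identical coins and fast blocks, we give an explicit
discount on basket trades which raises no fee, keeps the same accuracy
guarantee, and divides the loss of the usual proportional fee by a factor of
order $\sqrt n$.
\end{abstract}

\section{Introduction}
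A smart contract cannot observe market prices, but it can hold coins and offer
to trade them. When its offers are stale, an arbitrageur accepts one, and the
new reserves show where the market is. Angeris and Chitra~\cite{AC} turned this
observation into a general theory of constant function market makers. They
showed that convexity makes it profitable to report prices correctly, and that
a property they call \emph{path deficiency} prevents the reserves from being
drained. Among their open questions are which fees one should charge, what
time-dependent rules can do, and how to find the best market maker for a given
objective, which they expected to be practical only for a few coins.

This paper studies these questions for one basic objective. An oracle should
keep its error within a stated tolerance while losing as little as possible to
arbitrageurs.

\paragraph{The cost of an oracle.}
The loss to arbitrageurs, known as loss-versus-rebalancing, was computed for
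pools without fees in~\cite{MMRZ}. For one risky coin and a proportional fee,
Milionis, Moallemi, and Roughgarden~\cite{MMR} showed that the loss per unit
time has order $\sqrt h$, where $h$ is the mean block time, and traced the
tradeoff between loss and accuracy as the fee varies. Nezlobin and
Tassy~\cite{NT} found the exact constant for a pool of constant depth with evenly
spaced blocks. These two papers are the closest to ours. They, and later work
on dynamic fees~\cite{Gha}, evaluate particular families of mechanisms. We do
not know of a published sharp bound on this tradeoff that covers all
mechanisms.

\paragraph{Multi-coin markets.}
A pool with many coins can price a basket differently from the sum of its
parts. It is well known that a seller of many goods can use bundles to reduce
the advantage of a privately informed buyer~\cite{Arm,BB}. Curry, Fan, and
Parkes~\cite{CFP}, extending~\cite{Myerson}, showed that bundling can also help
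a market maker in a one-period problem. Feinstein, Florescu, and
O'Leary~\cite{FFO} recently designed a multi-coin fee that confines the
portfolio weights of a constant mean market to a simplex. We ask which region a
fee ought to enforce.

\paragraph{Control and isoperimetry.}
Our answer draws on two other subjects. Confining a Brownian motion at least
cost is a problem of singular ergodic control~\cite{Hynd}, and the choice of a
reflecting region is treated as shape optimization in~\cite{CHT}. In geometry,
it is known that a cube, whose ratio of surface area to volume has order $n$,
contains sets for which this ratio has order $\sqrt n$~\cite{KORW,AK,Naor}.
That fact is the source of the savings we find.

\paragraph{Summary.}
We use an $n$-coin version of the model of~\cite{NT}, with constant depth,
Brownian prices, and one myopic arbitrageur per block. Theorem~1 gives the
optimal loss over all market makers, with its exact constant, in the limit of
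fast blocks, along with a lower bound that is uniform in the dimension.
Theorem~2 relates this constant to an eigenvalue. For pools whose depth is
proportional to the inverse covariance, Theorem~3 shows that a fixed, path
deficient fee is nearly optimal when blocks are fast enough. For independent,
identical coins and fast blocks, Theorem~4 shows that proportional fees lose an
amount of order $n$, while an explicit \emph{smaller} fee loses an amount of
order $\sqrt n$. Theorem~5 carries the analysis of fixed fees over to
equal-weight constant mean markets with lognormal prices, in the limit of small
fees and small price moves. The longer proofs are in the appendix.

\section{The cost of a price oracle}
We first describe the pool and the class of market makers being compared.
Throughout, $|\cdot|$ is the Euclidean norm and $M$ denotes an absolute
constant, whose value may differ between statements.

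\paragraph{The pool.}
The reserves $R=(R_0,r)\in\reals\times\reals^n$ consist of a num\'eraire and $n$
risky coins, measured relative to their initial amounts. The initial market
price is $c_0\in\reals^n$, and the \emph{depth} is a symmetric positive definite
matrix $H$. The trading function and the \emph{reported price} are
\[
\psi(R)=R_0+c_0^Tr-\tfrac12r^TH^{-1}r,\qquad p=\nabla_r\psi(R)=c_0-H^{-1}r.
\]
As in~\cite{AC}, the price is read from the reserves. This quadratic pool is
the second-order approximation of a smooth CFMM, and we place no sign
constraints on prices or reserves. Fixing the depth fixes the size of the trade
needed to manipulate the report. Without this constraint, an arbitrarily small
pool would be an arbitrarily cheap oracle.

\paragraph{The reference market.}
Blocks are $h$ units of time apart. The market price at block $t$ is
$c_t=c_{t-1}+\xi_t$, where $\xi_t\sim\mathcal N(0,h\Sigma)$ is independent of the
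past and $\Sigma$ is positive definite. Replacing $c$, $r$, and $H$ by
$\Sigma^{-1/2}c$, $\Sigma^{1/2}r$, and $\Sigma^{1/2}H\Sigma^{1/2}$, we assume
from now on that $\Sigma=I$. In these units, let $a_-$ and $a_+$ be the smallest
and largest eigenvalues of $H$, and let $\kappa=a_+/a_-$. We call the pool
\emph{balanced} if $H=aI$. In the original units, this means that the depth is
proportional to $\Sigma^{-1}$.

\paragraph{Agents and actions.}
Before block $t$, a \emph{market maker} posts a menu
$m_t:\reals^n\to\reals\cup\{+\infty\}$, where $m_t(q)$ is the payment required to
withdraw the signed basket $q$. We require $m_t(0)\le0$, since nobody can be
forced to trade. The menu may be random, and may depend in any measurable way
on the past, including the true prices $c_0,\dots,c_{t-1}$. If several trades
are allowed in a block, $m_t$ is their least total cost.

One arbitrageur then sees $c_t$ and takes a basket $q_t$ that maximizes
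$c_t^Tq-m_t(q)$. We assume that a maximizer exists almost surely. Let
$x_t=c_t-p_{t-1}$ and $y_t=c_t-p_t$ be the errors before and after this trade.
The arbitrageur earns $u_t(x_t)$, where
\[
u_t(x)=\sup_q\left((p_{t-1}+x)^Tq-m_t(q)\right).
\]
This function is convex and nonnegative. It is finite almost everywhere, and
therefore everywhere. So, almost surely, $q_t=\nabla u_t(x_t)$ and
\begin{equation}\label{eq:dyn}
x_t=y_{t-1}+\xi_t,\qquad y_t=x_t-H^{-1}\nabla u_t(x_t),\qquad y_0=0.
\end{equation}
Conversely, as is standard~\cite{Roc}, every finite convex $u\ge0$ comes from a
menu, namely $m_t(q)=p_{t-1}^Tq+u^*(q)$, where $u^*$ is the Fenchel conjugate.

\paragraph{Accuracy and loss.}
The \emph{tolerance set} $K\subset\reals^n$ is a symmetric convex body: a compact
convex set with nonempty interior and $K=-K$. Its diameter is $D$. A market
maker is \emph{accurate} if $y_t\in K$ almost surely for every $t$.

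In block $t$, the value of the reserves changes by $r_{t-1}^T\xi_t-u_t(x_t)$.
The first term has mean zero, so we define the \emph{loss} per unit time as
\[
L=\limsup_{T\to\infty}\frac1{Th}\sum_{t=1}^T\E\,u_t(x_t).
\]
We write $L^\star(K)$ for the infimum of $L$ over all accurate market makers.

\subsection{The optimal loss}
We say that a convex function $f:\reals^n\to\reals$ \emph{certifies} a number
$v\ge0$ on $K$ if
\[
|H^{-1}\nabla f|\le1\ \text{ almost everywhere},\qquad
\Delta f\ge2v\ \text{ in the interior of }K.
\]
The first condition says that $f$ is $1$-Lipschitz for the norm $|Hx|$. In the
second, $\Delta f$ is the distributional Laplacian, which is a nonnegative
measure on $\reals^n$. Let $V(K)$ be the supremum of the certified numbers. By
rescaling, $V(sK)=V(K)/s$ for $s>0$.

Let $\lambda$ be the smallest eigenvalue of $-\Delta$ on $K$ with zero boundary
values. Its positive eigenfunction $\phi$, normalized by $\int\phi^2=1$, is even,
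and it is log-concave by a theorem of Brascamp and Lieb~\cite{BL}. In
particular, $\phi$ is largest at $0$.

\paragraph{Theorem 1 (optimal loss).}
\emph{For fixed $n$, $H$, and $K$, as $h\to0$,}
\begin{equation}\label{eq:main}
L^\star(K)=(1+o(1))\,V(K)\sqrt{\frac{h}{2\log(1/h)}}.
\end{equation}
\emph{This rate is attained by market makers that know $c_0$ and afterwards
observe only their own trades. Moreover, for all $n$, $H$, $K$, and $h$ with
$\lambda h\le1$,}
\begin{equation}\label{eq:uniform}
L^\star(K)\ge\frac{V(K)}{M}\sqrt{\frac{h}{\log(\kappa D^2/h)}}.
\end{equation}

We prove the lower bounds in \S\ref{app:lower} and the upper bound in
\S\ref{app:upper}.

\paragraph{Discussion.}
The two factors in~\eqref{eq:main} have simple meanings. The first is the volume
that the pool must trade per unit time to remain accurate. The second is the
least profit it must concede per unit of volume. The logarithm appears because
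a pool can make an offer that is accepted only after an unusually large price
move, and such a move exceeds its threshold by very little. Volume is measured
in the \emph{Euclidean} norm, because the arbitrageur's private information about
the value of a basket $q$ has standard deviation $\sqrt h\,|q|$.

The lower bounds allow the market maker to know every past price. So a perfect
external price feed that is one block late does not change the optimal loss to
first order.

\subsection{The principal eigenvalue}
The constant $V(K)$ can be estimated with no loss in the dimension.

\paragraph{Theorem 2 (spectral bounds).}
\emph{For all $n$, $H$, and $K$,}
\[
\frac{a_-\sqrt\lambda}{\pi}\le V(K)\le\left(\int_K|H\nabla\phi|^2\right)^{1/2}
\le a_+\sqrt\lambda.
\]

To prove the upper bounds, let $f$ certify $v$. If $g$ is smooth, has compact
support in the interior of $K$, and satisfies $\int g^2=1$, then
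\[
2v\le\int g^2\Delta f=-2\int g\,\nabla g^T\nabla f
\le2\left(\int|H\nabla g|^2\right)^{1/2}.
\]
Now let $g$ approach $\phi$ in $W^{1,2}_0$, and use $\int|\nabla\phi|^2=\lambda$.

For the lower bound, put $F=\log(\phi(0)/\phi)$ in the interior of $K$ and
$F=+\infty$ elsewhere. This function is convex and nonnegative, and it satisfies
$\Delta F=\lambda+|\nabla F|^2$ in the interior. For $\rho>0$, let
\[
F_\rho(x)=\inf_{x'}\left(F(x')+\rho|x-x'|\right).
\]
Then $F_\rho$ is convex and $\rho$-Lipschitz, it vanishes at $0$, and it equals
$F$ on the open set where $|\nabla F|<\rho$. Hence
$\Delta F_\rho\ge(\lambda+|\nabla F|^2)\ones\{|\nabla F|<\rho\}$. Consider the
convex function
\[
f=\int_0^\infty F_\rho\,\frac{2\rho}{(\lambda+\rho^2)^2}\,d\rho.
\]
Its Lipschitz constant is at most
$\int_0^\infty2\rho^2(\lambda+\rho^2)^{-2}\,d\rho=\pi/(2\sqrt\lambda)$. In the
interior of $K$,
\[
\Delta f\ge(\lambda+|\nabla F|^2)\int_{|\nabla F|}^\infty
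\frac{2\rho}{(\lambda+\rho^2)^2}\,d\rho=1.
\]
So $(2a_-\sqrt\lambda/\pi)f$ certifies $a_-\sqrt\lambda/\pi$, which completes the
proof. (When $H=I$, applying the divergence theorem to this certificate
recovers the known reverse Cheeger inequality for convex sets~\cite{Par,Bra}.)

\paragraph{Examples.}
For one coin with $K=[-\delta,\delta]$, we have $V(K)=H/(2\delta)$, since $f'$ can
increase by at most $2H$ across $K$ and can do so linearly. A proportional fee
loses about $0.58\,V(K)\sqrt h$ as $h\to0$~\cite{NT}. By Theorem~1, the best
possible mechanism improves on this by a factor of about
$0.58\sqrt{2\log(1/h)}$.

Next, take independent coins, with $H$ diagonal and
$K=\prod_i[-\delta_i,\delta_i]$, and put $v_i=H_{ii}/(2\delta_i)$. Then
\[
\Big(\sum_iv_i^2\Big)^{1/2}\le V(K)\le\pi\Big(\sum_iv_i^2\Big)^{1/2}.
\]
For the lower bound, add the one-coin certificates with weights $v_i/|v|$. The
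upper bound is Theorem~2, with $\phi$ a product of cosines. In comparison, $n$
separate markets, each run optimally, have the constant $\sum_iv_i$. So the costs
of separate oracles add linearly, while in a joint pool they add in quadrature,
up to a factor of $\pi$.

\paragraph{A drift inequality.}
All of our general lower bounds use the following fact. Let $B$ be a standard
Brownian motion, and write $P_\tau f(y)=\E f(y+B_\tau)$. Fix $\eta>0$ and
$0\le v<V(K)$, and let $f$ certify $v/(1+\eta)$ on $(1+\eta)K$. Then
\begin{equation}\label{eq:drift}
P_{\tau+h}f(y)-P_\tau f(y)\ge\frac{hv}{1+\eta}\,e^{-\lambda(\tau+h)/(2\eta^2)}
\qquad\text{for }y\in K,\ \tau\ge0.
\end{equation}
To see this, note that $\partial_sP_sf=\frac12P_s\Delta f$, which at $y$ is at
least $\frac v{1+\eta}\Prob(B_s\in\eta K)$. Also,
\[
e^{-\lambda s/2}\phi(0)=\E\left[\phi(B_s);\ B\text{ stays in }K\text{ until time }s\right]
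\le\phi(0)\,\Prob(B_s\in K).
\]
By scaling, $\Prob(B_s\in\eta K)\ge e^{-\lambda s/(2\eta^2)}$. Integrating over
$s\in[\tau,\tau+h]$ gives~\eqref{eq:drift}.

\subsection{Path deficient fees}\label{sec:fees}
The market makers that attain~\eqref{eq:main} change their offers in every block
and infer prices from very small trades. For balanced pools, we now show that
an ordinary CFMM does nearly as well.

\paragraph{Fee sets.}
A \emph{fee set} is a symmetric convex body $C$. The corresponding fee for a
basket $q$ is the support function $\sigma_C(q)=\max_{y\in C}y^Tq$. For example,
$C=[-\delta,\delta]^n$ gives the proportional fee $\delta\sum_i|q_i|$. The reserves
that can be reached from $R$ in one trade form the convex set
\[
S(R)=\{R'\mid\psi(R')\ge\psi(R)+\sigma_C(r-r')\}.
\]
Since $\sigma_C$ is subadditive, $R'\in S(R)$ implies $S(R')\subseteq S(R)$. This
is path deficiency in the sense of~\cite{AC}. Thus splitting a trade never
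helps, and no sequence of trades can decrease $\psi$.

When $H=aI$, the menu is $p^Tq+|q|^2/(2a)+\sigma_C(q)$, and its profit function is
$u(x)=\frac a2\operatorname{dist}(x,C)^2$. By~\eqref{eq:dyn}, $y_t$ is the
Euclidean projection of $y_{t-1}+\xi_t$ onto $C$, so the CFMM is accurate whenever
$C\subseteq K$. The Gaussian laws centered at points of $C$ have a common nonzero
minorant. By Doeblin's theorem, $y_t$ therefore converges in law to a unique
stationary distribution. The loss of this CFMM is
\[
L(C)=\frac a{2h}\,\E|x_t-y_t|^2,
\]
where the expectation is taken in the stationary state.

\paragraph{The Cheeger set.}
The \emph{Cheeger set} $C^\star$ of $K$ minimizes the ratio of surface area to
volume among subsets of $K$. For a convex body it is unique and
convex~\cite{AlC}, so here it is also symmetric. By Cheeger's inequality, its
ratio is at most $2\sqrt\lambda$ (see~\cite{Bra}).

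\paragraph{Theorem 3 (a nearly optimal CFMM).}
\emph{Suppose $H=aI$. For all $n$, $K$, and $h$,}
\begin{equation}\label{eq:cheeger}
L(C^\star)\le a\left(6\sqrt{\lambda h}+4\lambda h\right).
\end{equation}
\emph{If $\lambda h\le1$, then every fee set $C\subseteq K$ has
$L(C)\ge a\sqrt{\lambda h}/30$, and}
\[
L(C^\star)\le M\sqrt{\log(D^2/h)}\;L^\star(K).
\]

We prove~\eqref{eq:cheeger} in \S\ref{app:fee}. The last inequality then follows
from~\eqref{eq:uniform} and Theorem~2. For the lower bound on $L(C)$, put
$d_t=x_t-y_t$ and let $\theta=\Prob(d_t\ne0)$ in the stationary state. After a
nonzero trade, $y_t$ lies on the boundary of $C$. If $\nu$ is an outer unit normal
there, then $|d_{t+1}|\ge(\nu^T\xi_{t+1})_+$. Hence $\E|d_t|^2\ge\theta h/2$. Since
$(\E|d_t|)^2\le\theta\,\E|d_t|^2$, we get
\begin{equation}\label{eq:overshoot}
\E|d_t|^2\ge\sqrt{h/2}\;\E|d_t|.
\end{equation}
Now use~\eqref{eq:drift} with $\eta=1$ and $\tau=0$. Because
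$f(y_t)\ge f(x_t)-a|d_t|$, stationarity gives $a\,\E|d_t|\ge hV(K)/(2\sqrt e)$.
With~\eqref{eq:overshoot} and Theorem~2, this yields
$L(C)\ge a\sqrt{\lambda h}/(4\pi\sqrt{2e})$, and $4\pi\sqrt{2e}<30$.

\paragraph{A discount for baskets.}
When each price must be correct to within $\delta$, we can replace the Cheeger
set by the explicit set
\[
C_0=\left\{y\in(-\delta,\delta)^n\ \middle|\ \sum_{i=1}^n
\frac{y_i^2}{\delta^2-y_i^2}\le\frac n{100}\right\}.
\]
(Naor~\cite{Naor} also rounds the cube by a separable convex constraint.) The
optimal arbitrage trade is a projection onto $C_0$, which reduces to a search
over one Lagrange multiplier.

\paragraph{Theorem 4 (lower fees and lower losses).}
\emph{Suppose $H=aI$, $n\ge2$, and $K=[-\delta,\delta]^n$. Then}
\[
L(K)\ge\frac{an\sqrt h}{2\sqrt h+4\sqrt2\,\delta},\qquad
L(C_0)\le Ma\left(\frac{\sqrt{nh}}\delta+\frac{nh}{\delta^2}\right).
\]
\emph{In particular, if $nh\le\delta^2$, then $L(C_0)\le ML(K)/\sqrt n$.}

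\medskip
Under the proportional fee, the coordinates evolve separately. For a single
coordinate, squaring $y_{t-1}+\xi_t=y_t+d_t$ and taking stationary expectations
gives $h=2\delta\,\E|d_t|+\E d_t^2$. By~\eqref{eq:overshoot}, this is at most
$(1+2\sqrt2\,\delta/\sqrt h)\,\E d_t^2$, which proves the first bound. The second
is proved in \S\ref{app:cube}.

\paragraph{Discussion.}
Since $C_0\subset K$, the new fee is no larger than the proportional fee on any
trade, and every reported price remains within $\delta$ of the market.
Nonetheless, for large $n$ and fast blocks, liquidity providers lose much less.
Under a proportional fee, each coin is corrected on its own, and the
arbitrageur profits from the latest move of each. The discount makes it
worthwhile to correct many coins together, and the latest moves of those coins
largely cancel in the value of the basket.

\subsection{Constant mean markets}
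Fee sets have a simple form in a constant mean market with $N=n+1$ coins and
positive reserves. Given a compact convex set $W$ of positive weight vectors,
each summing to one, define
\[
S(R)=\Big\{R'>0\ \Big|\ \prod_i(R_i')^{w_i}\ge\prod_iR_i^{w_i}
\ \text{ for all }w\in W\Big\}.
\]
This set is an intersection of convex sets, and the CFMM is path deficient
because each inequality is transitive. The swap rule of~\cite{FFO} is a special
case, in which $W$ is a simplex.

Identify $\reals^n$ isometrically with $\{y\in\reals^N\mid\ones^Ty=0\}$, and let $C$
be a fee set in this subspace. The \emph{logarithmic loss} of an arbitrage trade
at prices $c$ is $\log(c^TR/c^TR')$.

\paragraph{Theorem 5 (constant mean markets).}
\emph{Fix $N$, $C$, and $h$, and let $W=(\ones+\eps C)/N$. Suppose that the log
prices have independent $\mathcal N(0,\eps^2hI)$ increments, plus an arbitrary
term common to all coins. As $\eps\to0$, the long-run expected logarithmic loss
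per unit time is $\eps^2(L(C)+o(1))$, where $L(C)$ is computed with $a=1/N$.}

\medskip
The proof is in \S\ref{app:mean}. In this limit, the bounds on $L(C)$ in Theorem~3
therefore apply to an equal-weight pool of coins that share a market factor and
have independent residuals of equal volatility.

\section{Extensions and future work}
Several questions lie outside the results above.

\subsection{Unbalanced pools}
Theorems~1 and~2 hold for any depth and covariance, but our analysis of fixed
fees needs a balanced pool. In other pools, arbitrage pushes the error obliquely
to the boundary of the fee set, and the reversibility used in \S\ref{app:fee} is
lost. We do not know whether some fee set always has a loss within a
dimension-free factor of $V(K)\sqrt h$ for small $h$.

\subsection{Other arbitrageurs and prices}
Our lower bounds assume that a single agent controls each block and sees the
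price before making any commitment. They do not apply to mechanisms that force
arbitrageurs to compete, or that sell trading rights in advance~\cite{am}. Our
upper bounds assume that this agent is myopic and pays no gas. Price jumps, and
the optimal loss when $\lambda h$ is large, also remain to be studied.

\section{Conclusion}
In the constant-depth model with fast blocks, the least cost of an accurate
oracle is the Euclidean volume it must trade, multiplied by
$\sqrt{h/(2\log(1/h))}$. For balanced pools, this volume is governed by the
principal eigenvalue of the tolerance set, and a fixed, path deficient CFMM is
nearly optimal. In that setting, memory and time dependence can save only a
factor of the order of the square root of a logarithm, while the shape of the
fee can save a factor of order $\sqrt n$.

\appendix
\section{Proofs}
\subsection{The lower bound for all market makers}\label{app:lower}
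Assume $\lambda h\le1$, fix $\eta\in(0,1]$, and write $V=V(K)$. Constants denoted
by $M_\eta$ depend only on $\eta$. Since $K$ lies in a cube of side $D$, we have
$\lambda\ge\pi^2n/D^2$. With Theorem~2, this gives
\begin{equation}\label{eq:size}
\pi^2nh\le D^2,\qquad a_+\sqrt n\le\kappa DV.
\end{equation}
Take $v<V$ and $f$ as in~\eqref{eq:drift}. Put
\[
F=P_{h/\eta}f,\qquad w=H^{-1}\nabla f,\qquad
v'=\frac{v\,e^{-\lambda h/\eta^3}}{1+\eta}.
\]
Then $F$ is smooth and convex, $|w|\le1$, and $P_hF-F\ge hv'$ on $K$.

Consider any accurate market maker, and condition on the past and on the menu
for block $t$. Write $y=y_{t-1}$, $u=u_t$, and $x=y+\sqrt h\,G$, where $G$ is a
standard Gaussian vector. Let $\bar u=\E u(x)$. Convexity of $F$
and~\eqref{eq:dyn} give
\begin{equation}\label{eq:step}
\E F(y_t)-F(y)\ge hv'-\E\left[\nabla u(x)^TH^{-1}\nabla F(x)\right].
\end{equation}
Accuracy implies $|\nabla u(x)|\le a_+(D+\sqrt h|G|)$ almost surely. Also,
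$u(x)\le u(y)+\nabla u(x)^T(x-y)$, and $u(y)\le\bar u$ by Jensen's inequality. So
$\bar u$ is finite and
\begin{equation}\label{eq:growth}
0\le u(x)\le\bar u+a_+\sqrt h\,(D+\sqrt h|G|)|G|.
\end{equation}

\paragraph{Integration by parts.}
Let $G'$ be an independent copy of $G$, and set
\[
U=G+G'/\sqrt\eta,\qquad U'=G-\sqrt\eta\,G'.
\]
These vectors are independent, $U'$ has covariance $(1+\eta)I$, and
$G=(\eta U+U')/(1+\eta)$. Gaussian integration by parts in $U'$ gives
\[
\E[u(x)U'\mid U]=\sqrt h\;\E[\nabla u(x)\mid U].
\]
By the definition of $F$, we have $H^{-1}\nabla F(x)=\E[w(y+\sqrt h\,U)\mid G]$.
Therefore
\begin{equation}\label{eq:parts}
\E\left[\nabla u(x)^TH^{-1}\nabla F(x)\right]=\frac{\E[u(x)Z]}{\sqrt h},
\qquad Z=w(y+\sqrt h\,U)^TU'.
\end{equation}
Given $U$, the variable $Z$ is a centered Gaussian with variance at most
$\sigma^2=1+\eta$, whatever the dimension.

\paragraph{Truncation.}
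Let $z\ge0$. If $\gamma$ is the standard normal density, then
$\gamma(s+z)\le e^{-z^2/2}\gamma(s)$ for $s\ge0$. It follows that
$\E(Z-\sigma z)_+^{1+\eta}\le\sigma^{1+\eta}e^{-z^2/2}$. By~\eqref{eq:size}, the
$L^{1+1/\eta}$ norm of $(D+\sqrt h|G|)|G|$ is at most $M_\eta D\sqrt n$. We now use
$Z\le\sigma z+(Z-\sigma z)_+$, then~\eqref{eq:growth}, H\"older's inequality,
and~\eqref{eq:size}, to get
\[
\E[u(x)Z]\le\sigma(z+1)\bar u+M_\eta\sqrt h\,\kappa D^2V\,e^{-z^2/(2+2\eta)}.
\]
Choose $z^2=2(1+\eta)\log(M_\eta'\kappa D^2/h)$, with $M'_\eta\ge1$ large enough that
the last term is at most $\eta h^{3/2}V/10$. Then~\eqref{eq:step}
and~\eqref{eq:parts} give
\[
\E F(y_t)-F(y)\ge h\left(v'-\frac{\eta V}{10}\right)-\frac{\sigma(z+1)\bar u}{\sqrt h}.
\]
Average over the past and over $t$. The left side telescopes, and $F$ is bounded
on $K$. Letting $v\uparrow V$, we obtain
\[
L\ge\frac{V\sqrt h}{\sqrt{1+\eta}\,(z+1)}
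\left(\frac{e^{-\lambda h/\eta^3}}{1+\eta}-\frac\eta{10}\right).
\]
Taking $\eta=1$ proves~\eqref{eq:uniform}, since $1/(2e)>1/10$ and
$D^2/h\ge\pi^2$. Letting $h\to0$ and then $\eta\to0$ proves the lower bound
in~\eqref{eq:main}.

\subsection{A matching market maker}\label{app:upper}
Fix $\eta\in(0,1/4)$. In this section, implied constants may depend on $n$, $H$,
$K$, and $\eta$. Put
\[
K'=(1-\eta)K,\qquad\theta=h^{1-\eta},\qquad\beta=1-h^2,\qquad P=P_h.
\]
Let $z$ be the number that a standard normal variable exceeds with probability
$\theta$. Then $z\sim\sqrt{2(1-\eta)\log(1/h)}$. In each block the pool will offer
one large trade, priced so that it is accepted with probability $\theta$.

\paragraph{Choosing the trade.}
Consider the operator
\[
\mathcal Tg(y)=\beta\Big((1-\theta)Pg(y)+\theta\min_{y'\in K'}\big(|H(y-y')|+Pg(y')\big)\Big).
\]
It is monotone, and it preserves the class of nonnegative convex functions that
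are $1$-Lipschitz for the norm $|Hy|$. Taking $y'=0$ shows that it also preserves
the bound $g(y)\le|Hy|+\beta\,\E|H\xi_1|/(1-\beta)$. Its iterates, started at $0$,
therefore increase locally uniformly to a fixed point $g$ in the same class.

On $K'$ we may take $y'=y$, so $g\le\beta Pg$ there. Define $v$ by
$hv=(1/\beta-1)\min_{K'}g$. Then $Pg-g\ge hv$ on $K'$. The function
$f=h^{-1}\int_0^hP_sg\,ds$ has $\frac12\Delta f=(Pg-g)/h$, so it certifies $v$ on
$K'$. Hence $v\le V(K)/(1-\eta)$.

For $y\in K$, choose a minimizer $y'$ in $\mathcal Tg(y)$ measurably, and put
$d=y-y'$. Since $g$ is Lipschitz and $1/\beta-1=O(h^2)$, the fixed point equation
gives
\begin{equation}\label{eq:bellman}
(1-\theta)Pg(y)+\theta Pg(y')+\theta|Hd|\le g(y)+hv+O(h^2).
\end{equation}

\paragraph{The menu.}
When $y_{t-1}=y$, post the menu whose profit function is
\begin{align*}
u(x)={}&\beta\left((Hd)^T(x-y)-z\sqrt h\,|Hd|\right)_+\\
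&+\frac\beta2\min_{x'\in K\cap(K+d)}(x-x')^TH(x-x')+\frac{1-\beta}2x^THx.
\end{align*}
Let $\Pi x$ be the minimizer in the second term. Let $I_t$ be the indicator of
the event $e^T\xi_t>z\sqrt h$, where $e=Hd/|Hd|$, or $e$ is any fixed unit vector
if $d=0$. Given the past, this event has probability $\theta$.
By~\eqref{eq:dyn}, almost surely
\[
y_t=\beta(\Pi x_t-I_td)\in K,
\]
so the market maker is accurate. The third term makes $u$ strictly convex. Hence
the trade determines $x_t$, and the market maker knows $y_t$ without an external
feed.

\paragraph{The second term is rarely active.}
Since $y\in K\cap(K+d)$, both $|x_t-\Pi x_t|$ and $|\Pi x_t-y|$ are $O(|\xi_t|)$.
Let $k=\lceil h^{-1+\eta/2}\rceil$ and $t>k$. Consider the event that $I_j=1$ for
some $j\in\{t-k,\dots,t-1\}$, and that every sum of consecutive increments among
$\xi_{t-k},\dots,\xi_t$ has norm at most $h^{\eta/8}$. The first condition fails
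with probability at most $\exp(-h^{-\eta/2})$. Each sum in the second has
variance $O(h^{\eta/2})$. By a union bound, the event fails with probability
smaller than every power of $h$.

On this event, take the last such $j$. Then $y_j$ is within $O(h^{\eta/8})$ of
$K'$. For small $h$, induction on $i=j+1,\dots,t$ shows that
\[
x_i=y_j+\xi_{j+1}+\dots+\xi_i+O(kh^2)\in K,\qquad
x_i-d_i=y'_i+\xi_i\in K,
\]
where $d_i$ and $y_i'$ are the choices for block $i$. Thus $\Pi x_i=x_i$ in each of
these blocks. By Cauchy--Schwarz, the first two moments of $|x_t-\Pi x_t|$ are
$O(h^2)$, uniformly in $t>k$.

\paragraph{The loss.}
Conditionally on the past,
\begin{align*}
\E g(x_t-I_td)&=Pg(y)+\E\left[I_t\big(g(y'+\xi_t)-g(y+\xi_t)\big)\right]\\
&=(1-\theta)Pg(y)+\theta Pg(y')+O(\theta z\sqrt h),
\end{align*}
because $g$ is Lipschitz and $\E[I_t|\xi_t|]=O(\theta z\sqrt h)$. This error is
$o(h)$. Taking full expectations and using~\eqref{eq:bellman},
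\[
\theta\,\E|Hd_t|\le\E g(y_{t-1})-\E g(y_t)+hv+o(h).
\]
For a standard normal variable $G$, we have $\E(G-z)_+\le\theta/z$. So
\[
\E u_t(x_t)\le\frac{\sqrt h}z\,\theta\,\E|Hd_t|+O(h^2).
\]
Averaging over $t$ gives $L\le(V(K)/(1-\eta)+o(1))\sqrt h/z$. Letting $\eta\to0$
completes the proof of Theorem~1.

\subsection{The loss of a fee set}\label{app:fee}
Let $H=aI$, let $\mu$ be the uniform distribution on a fee set $C$, and let
$\|\cdot\|$ be the norm of $L^2(\mu)$. For vector and matrix fields, we sum the
squares of the entries. Suppose that, for some $b,s>0$,
\begin{equation}\label{eq:trace}
\frac1{\vol C}\int_{\partial C}g\le b\left(\int|\nabla g|\,d\mu+s\|g\|\right)
\quad\text{for all nonnegative }g\in W^{1,2}(C).
\end{equation}
We will show that
\begin{equation}\label{eq:feebound}
L(C)\le ab^2\left(3bs\sqrt h+s^2h\right).
\end{equation}

\paragraph{Reflected Brownian motion.}
We use the following standard facts. Brownian motion $X$, normally reflected in
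$C$ and started from $\mu$, is stationary and reversible, and its generator is
half the Neumann Laplacian. It satisfies $X_\tau=X_0+B_\tau-\Lambda_\tau$, where
$B$ is a standard Brownian motion and $\Lambda$ has finite variation, with
$(X_\tau-y)^Td\Lambda_\tau\ge0$ for all $y\in C$~\cite{Tan,BH}. The Lyons--Zheng
decomposition~\cite[\S5.7]{FOT} states that $X_h-X_0=(B_h-\hat B_h)/2$, where
$\hat B$ is the Brownian motion that drives the time reversal of $X$ on $[0,h]$.

It follows that $\Lambda_h=(B_h+\hat B_h)/2$, so $\E[(X_h-X_0)^T\Lambda_h]=0$. This
orthogonality and It\^o's formula give, respectively, the two equalities in
\begin{equation}\label{eq:Q}
Q:=nh-\E|X_h-X_0|^2=\E|\Lambda_h|^2=2\,\E\int_0^h(X_\tau-X_0)^Td\Lambda_\tau.
\end{equation}

\paragraph{Coupling.}
Drive the pool by the same Brownian motion, so that $\xi_t=B_{th}-B_{(t-1)h}$. We
compare the two processes by a telescoping argument, as in the analysis of
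projected gradient methods~\cite{Zin}. Put $e_t=X_{th}-y_t$ and $d_t=x_t-y_t$. In
the first block, $e_1-d_1=e_0-\Lambda_h$. Also $e_1^Td_1\le0$, since $y_1$ is the
projection of $x_1$ onto $C$. Squaring gives
\[
|d_1|^2\le|e_0|^2-|e_1|^2+|\Lambda_h|^2+2(y_0-X_0)^T\Lambda_h.
\]
Since $y_0\in C$, the last term is at most
$2\int_0^h(X_\tau-X_0)^Td\Lambda_\tau$. The same calculation applies in every
block. By~\eqref{eq:Q} and the stationarity of $X$,
\[
\E|d_t|^2\le\E|e_{t-1}|^2-\E|e_t|^2+2Q.
\]
Averaging over $t$ shows that $L(C)\le aQ/h$.

\paragraph{Spectral estimate.}
Let $\chi_k$ be an orthonormal basis of $L^2(\mu)$ made of Neumann eigenfunctions,
with $-\Delta\chi_k=\tau_k\chi_k$. Expand the $i$th coordinate function as
$\sum_k\alpha_{ik}\chi_k$. Its gradient has length one, so
$\sum_k\tau_k\alpha_{ik}^2=1$. Using $x-1+e^{-x}\le x^2/(1+x)$ for $x\ge0$, we get
\[
Q=\sum_{i,k}\alpha_{ik}^2\left(h\tau_k-2+2e^{-h\tau_k/2}\right)\le h^2A,
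\qquad A=\sum_{i,k}\frac{\tau_k^2\alpha_{ik}^2}{2+h\tau_k}\le\frac nh.
\]
Define a vector field $\Gamma\in W^{1,2}$ by
$\Gamma_i=\sum_k\tau_k\alpha_{ik}\chi_k/(2+h\tau_k)$. The integral
$\int\partial_i\Gamma_i\,d\mu$ is the inner product of $\nabla\Gamma_i$ with the
gradient of the $i$th coordinate function. Parseval's identity therefore gives
\begin{equation}\label{eq:energy}
A=\int\dv\Gamma\,d\mu=2\|\Gamma\|^2+h\|\nabla\Gamma\|^2.
\end{equation}

Let $m$ be the $\mu$-measure of the set of points within $\sqrt h$ of $\partial C$.
The inner parallel sets of a convex body have surface area no larger than its
own. So the coarea formula, and~\eqref{eq:trace} with $g=1$, give
$m\le bs\sqrt h$. Now take
\[
g=\left(1-\operatorname{dist}(\cdot,\partial C)/\sqrt h\right)_+|\Gamma|.
\]
By the divergence theorem, \eqref{eq:trace}, Cauchy--Schwarz,
and~\eqref{eq:energy},
\[
A\le\frac1{\vol C}\int_{\partial C}g
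\le b\left(\sqrt m\Big(\|\nabla\Gamma\|+\frac{\|\Gamma\|}{\sqrt h}\Big)+s\|\Gamma\|\right)
\le b\sqrt A\left(\sqrt{\frac{3m}{2h}}+\frac s{\sqrt2}\right).
\]
Thus $A\le b^2(3m/h+s^2)$. Since $L(C)\le ahA$, this proves~\eqref{eq:feebound}.

\paragraph{The Cheeger set.}
Let $C=C^\star$, and let $s$ be its ratio of surface area to volume. Let $g$ be
Lipschitz, with $0\le g\le\bar g$ for a constant $\bar g$. Every subset of $C$ has
perimeter at least $s$ times its volume. The coarea formula for the function
$(\bar g-g)\ones_C$ then gives
\[
\int_C|\nabla g|+\int_{\partial C}(\bar g-g)\ge s\int_C(\bar g-g).
\]
The terms in $\bar g$ cancel, leaving
$\int_{\partial C}g\le\int_C|\nabla g|+s\int_Cg$. By Cauchy--Schwarz and density,
\eqref{eq:trace} holds with $b=1$. Since $s\le2\sqrt\lambda$,
inequality~\eqref{eq:feebound} gives~\eqref{eq:cheeger}.

\subsection{The explicit fee set}\label{app:cube}
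By~\eqref{eq:feebound}, it is enough to prove~\eqref{eq:trace} for $C_0$ with
$b=\sqrt{26}$ and $s=M\sqrt n/\delta$. By scaling, take $\delta=1$. Let
$\omega(t)=t^2/(1-t^2)$, let $\Omega(y)=\sum_i\omega(y_i)$, and put $\ell=n/100$,
so that $C_0=\{\Omega\le\ell\}$. Consider the vector field
\[
J=\frac{\nabla\Omega}{\sqrt{n+|\nabla\Omega|^2}}.
\]
It satisfies $|J|\le1$, and $\dv J\le\Delta\Omega/\sqrt n$ because $\Omega$ is
convex. Since $(\omega')^2\ge4\omega$, we have $|\nabla\Omega|^2\ge n/25$ on
$\partial C_0$. So the outward normal component of $J$ is at least $1/\sqrt{26}$
there. The divergence theorem for $gJ$ now gives~\eqref{eq:trace} with
$b=\sqrt{26}$ and
\[
s=\|\Delta\Omega\|/\sqrt n\le\sqrt n\,\|\omega''(y_1)\|.
\]

It remains to bound the last norm by an absolute constant. Put $k=n-1$, so that
$\ell\le k/50$. Let $v(\tau)$ be the volume of
$\{y\in(-1,1)^k\mid\sum_i\omega(y_i)\le\tau\}$, which is log-concave in $\tau$ by the
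Brunn--Minkowski inequality. For $\tau=k/3$ this set contains $[-1/2,1/2]^k$, and
for $\tau=\ell$ it lies in a ball of radius $\sqrt\ell$. Hence
\[
v(k/3)\ge1,\qquad v(\ell)\le(2\pi e\ell/k)^{k/2}\le e^{-k/2}.
\]
By concavity, $\log v$ has slope at least $1$ on $(0,\ell]$. The density of $y_1$
under $\mu$ is proportional to $v(\ell-\omega(t))$, so it equals $e^{-\omega(t)}$
times a nonincreasing function of $|t|$. On the other hand,
$\omega''(t)=(2+6t^2)/(1-t^2)^3$ is increasing in $|t|$. Chebyshev's association
inequality gives
\[
\|\omega''(y_1)\|^2\le
\frac{\int_{-1}^1\omega''(t)^2e^{-\omega(t)}\,dt}{\int_{-1}^1e^{-\omega(t)}\,dt}<\infty,
\]
which completes the proof of Theorem~4.

\subsection{The limit for constant mean markets}\label{app:mean}
Let $\tilde w_i=c_iR_i/c^TR$ be the portfolio weights before a trade. If the trade
has logarithmic loss $\ell$ and leads to weights $w'$, then
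$\log(R_i'/R_i)=\log(w_i'/\tilde w_i)-\ell$. So it is feasible exactly when
\[
\ell\le\sum_iw_i\log(w_i'/\tilde w_i)=\KL(w\,\|\,\tilde w)-\KL(w\,\|\,w')
\qquad\text{for all }w\in W,
\]
where $\KL$ is the relative entropy. Let $w^\star$ minimize $\KL(w\,\|\,\tilde w)$
over $W$. Taking $w=w^\star$ shows that $\ell\le\KL(w^\star\|\,\tilde w)$, with
equality only if $w'=w^\star$. The first-order conditions for $w^\star$ show that
this choice of $\ell$ and $w'$ is feasible. It is therefore the optimal arbitrage
trade.

Write the weights after each block as $(\ones+\eps y)/N$, with $y\in C$. Before
the next trade they are proportional to $(1+\eps y_i)e^{\eps\xi_i}$, where
$\xi\sim\mathcal N(0,hI)$, since the common term cancels. Let $\xi^0$ be the
projection of $\xi$ onto $\{\ones^Ty=0\}$. By Taylor expansion,
\[
\eps^{-2}\KL\big((\ones+\eps y')/N\,\big\|\,\tilde w\big)
\longrightarrow\frac1{2N}|y'-y-\xi^0|^2,
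\]
uniformly for $y,y'\in C$ and bounded $\xi$. So the update of $y$ and the rescaled
loss converge, locally uniformly, to those of \S\ref{sec:fees} with $a=1/N$.
Taking $y'=y$ and using Hoeffding's lemma bounds the rescaled loss by $|\xi|^2$.
Its expectation therefore converges uniformly in $y$.

For each $\eps$, the update is continuous and $C$ is compact, so every limit point
of the time-averaged laws of $y$ is stationary. As $\eps\to0$, every limit point
of such laws is stationary for the limiting chain. That chain has only one
stationary distribution, and Theorem~5 follows.

\end{document}
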